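# The Checkpoint Problem without Region Growing

Claude

*Autonomous unpublished manuscript*

**Abstract**

An instance of the *maximum checkpoint* (*MCP*) problem is an undirected graph on $n$ vertices, some source-destination pairs, and a list $\mathcal P$ of simple paths containing at least one path for each pair. One seeks a multicut that minimizes the largest number of cut edges on a path of $\mathcal P$. Hajiaghayi, Khandekar, Kortsarz and Mestre obtained an $O(\sqrt{n\log n/\mathsf{opt}})$ approximation by filtering an LP solution and then growing regions. We give a simpler proof of their theorem, in which two applications of the pigeonhole principle replace region growing. The algorithm is deterministic and has ratio $6\sqrt{n(1+\ln q)/\mathsf{opt}}$, where $q\le n$ is the number of distinct sources.

The same authors used the PCP theorem to prove linear hardness of approximation for finding a *path with minimum forbidden pairs*. In their model a vertex may lie in many pairs, and every path costs at least 1. For that model we give a direct reduction from *3-SAT* that excludes ratio $n^{2-\varepsilon}$ for every fixed $0<\varepsilon\le 1$, unless $\mathrm P=\mathrm{NP}$.

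## 1 Introduction

A transit operator who relies on ticket inspections has two competing aims. No passenger should be able to complete a journey without meeting an inspector, whichever route the passenger takes. Yet passengers on the usual routes should not be stopped again and again.

Hajiaghayi, Khandekar, Kortsarz and Mestre [8] model this by a graph in which inspectors are placed on edges. The first aim says that the chosen edges form a multicut. The second asks that each of a given collection of paths contain few of them. The main approximation theorem of [8], Theorem 4.5, states that the maximum number of checkpoints on a given path can be approximated within $O(\sqrt{n\log n/\mathsf{opt}})$ in general graphs. In this paper we give a simpler proof of that theorem, and also of the main hardness theorem of [8].

### 1.1 Related work

The proof in [8] is the only earlier proof of the approximation theorem that we know. It first deletes the edges with large LP value, so that the two ends of each pair are many hops apart. It then applies a vertex version of the region growing of Garg *et al.* [7] to the remaining graph. We keep the accounting of [8]: long edges are paid for by the LP, and all other cut edges touch one small set of vertices. Charikar *et al.* [2] also combine a length threshold with cuts at thin layers, for a different objective that counts the cut edges at each vertex.

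Our cut has the form introduced by Calinescu, Karloff and Rabani [1]. The centers are ordered, a common radius is fixed, and each vertex joins the first center within that radius. In [1] the order and the radius are drawn at random; see Fakcharoenphol *et al.* [5] for further development and a deterministic counterpart. The quantity we control is the total length of the least-element lists of Cohen [4]. For a random order, its expectation is bounded by a harmonic sum through backwards analysis, in the sense of Seidel [12]. Our ordering rule is the natural deterministic form of that analysis. Greedy deletion also leads to a harmonic sum in the work of Chrobak *et al.* [3] on $k$-median.

Deciding whether a path can avoid all forbidden pairs was shown NP-complete by Gabow *et al.* [6]. Kolman and Pangrác [10] and Kováč [11] study special cases. The linear hardness of minimizing the number of forbidden pairs is Theorem 6.2 of [8]. Our reduction is the classical clause-by-clause reduction going back to [6], with each literal replaced by a long path. Replacing vertices by paths is also used in [10, 11], to make the pairs disjoint. Padding is a standard source of polynomial gaps; compare Kann [9], where the objective is the length of a path that avoids all pairs.

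**Notation and problem definitions.** The input graph is $G=(V,E)$, and $n=|V|$. All paths are simple, and $\mathsf{opt}$ denotes the optimum of the instance under discussion. For a path $p$ and an edge set $E'$, write $\mathsf{cp}_{E'}(p)=|p\cap E'|$. Both problems are as in [8].

**Definition 1.** *In MCP we are given an undirected graph $G$, pairs $(s_1,t_1),\dots,(s_k,t_k)$ with $k\ge1$ and $s_i\ne t_i$, and a list $\mathcal P$ of paths joining these pairs, at least one for each pair. A multicut is an edge set whose deletion separates every $s_i$ from $t_i$. We seek a multicut $E'$ of least cost $\max_{p\in\mathcal P}\mathsf{cp}_{E'}(p)$.*

We let $q$ be the number of distinct sources, and put $H=1+\frac12+\dots+\frac1q\le 1+\ln q$.

**Definition 2.** *In the path with minimum forbidden pairs (PAFP) problem we are given a directed or undirected graph, vertices $s$ and $t$, and a set of forbidden pairs of vertices, which need not be disjoint. The cost of a path is the number of forbidden pairs with both members on it, or 1 if there are none. We seek an $s$-$t$ path of least cost.*

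**Our results.** In Section 2 we find, in deterministic polynomial time, a multicut of cost at most $6\sqrt{nH\cdot\mathsf{opt}}$. As $q\le n$, this gives Theorem 4.5 of [8] in full. The only outside fact we use is that linear programs can be solved in polynomial time.

The simplification lies in how the small vertex set is found. Region growing needs a stopping rule, an exponential growth estimate to bound the radii, and a disjointness argument for regions grown in a changing graph. In [8] it also needs a passage from LP lengths to hop distances. None of these steps occurs here. We work with one fixed metric and one radius, and use two counting facts: one of $j$ disjoint sets of vertices has size at most $n/j$, and one of $m$ disjoint intervals holds at most a $1/m$ fraction of any list of numbers.

In Section 3 we show that, for each fixed $0<\varepsilon\le1$, *PAFP* has no polynomial-time $n^{2-\varepsilon}$ approximation unless $\mathrm P=\mathrm{NP}$. This holds on undirected graphs and on directed acyclic graphs. The case $\varepsilon=1$ already implies Theorem 6.2 of [8]. Our proof uses only the NP-hardness of *3-SAT*, in place of the PCP theorem, bounded-occurrence formulas and *MAX-REP*.

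We do not revisit the results of [8] on trees or on the sum objective.

## 2 Approximation for *MCP* in general graphs

**LP formulation.** We use the standard metric form of the multicut relaxation, which has polynomial size. There is a variable $d(u,v)=d(v,u)\ge0$ for any two vertices, with $d(v,v)=0$.

$$\text{minimize } z \tag{LP}$$

subject to

$$d(u,w)\le d(u,v)+d(v,w)\qquad\text{for all }u,v,w\in V, \tag{1}$$

$$d(s_i,t_i)\ge1\qquad\text{for all }i, \tag{2}$$

$$\sum_{uv\in p}d(u,v)\le z\qquad\text{for all }p\in\mathcal P. \tag{3}$$

An optimal solution $(d,z)$ satisfies

$$1\le z\le\mathsf{opt}\le n. \tag{4}$$

The first inequality follows from (1)–(3) along any path of $\mathcal P$. For the second, delete an optimal multicut, and assign distance 0 within components and 1 between them. This is a feasible solution of value at most $\mathsf{opt}$. The third holds because paths are simple.

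**Rounding.** For a set $S$ of sources and $s\in S$, the *cell* of $s$ consists of the vertices strictly closer to $s$ than to the other members of $S$:

$$\mathrm{cell}(s,S)=\{v\in V:\ d(s,v)<d(s',v)\text{ for all }s'\in S\setminus\{s\}\}.$$

For a fixed $S$ the cells are pairwise disjoint. The algorithm orders the sources from last to first, always removing one with a smallest cell. Ties are broken arbitrarily.

**Algorithm** SMALLEST-CELL-LAST

1. Compute an optimal solution $(d,z)$ of (LP). Set $m\leftarrow\lceil\sqrt{nH/z}\,\rceil$ and $\delta\leftarrow 1/(2m)$.
2. Let $S$ be the set of all sources.
3. **For** $j=q,q-1,\dots,1$: choose $c_j\in S$ minimizing $|\mathrm{cell}(c_j,S)|$, set $V_j\leftarrow\mathrm{cell}(c_j,S)$, and remove $c_j$ from $S$.
4. Choose $r\in\{\delta,2\delta,\dots,m\delta\}$ minimizing the size of
$$X_r=\bigcup_{j=1}^q\{v\in V_j:\ r-\delta\le d(c_j,v)<r\}.$$
5. Give each vertex the label $\ell(v)=\min\{j: d(c_j,v)<r\}$, where $\min\emptyset=\infty$.
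6. **Return** $Sol=\{uv\in E:\ell(u)\ne\ell(v)\}$.

Below, $r$ is the radius chosen in Line 4. We show that $X_r$ is small and that it touches every short edge of $Sol$.

**Lemma 2.1.** $|X_r|\le nH/m$.

*Proof.* The set $V_j$ is the smallest of $j$ disjoint cells, so $|V_j|\le n/j$. Hence there are at most $nH$ pairs $(j,v)$ with $v\in V_j$. Each contributes to at most one of the $m$ sets compared in Line 4. □

**Lemma 2.2.** *The set $Sol$ is a multicut. Every edge $uv\in Sol$ with $d(u,v)\le\delta$ has an endpoint in $X_r$.*

*Proof.* Each source $s_i$ is one of $c_1,\dots,c_q$, so it has a finite label $j$. If $t_i$ also had label $j$, then (1) would give $d(s_i,t_i)<2r\le1$, contrary to (2). So the label changes along every $s_i$-$t_i$ path, and $Sol$ is a multicut.

Now let $uv\in Sol$ with $d(u,v)\le\delta$, and say $j=\ell(u)<\ell(v)$. By the definition of $\ell(u)$,

$$d(c_j,u)<r\le d(c_h,u)\qquad\text{for all }h<j.$$

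Thus $u\in\mathrm{cell}(c_j,\{c_1,\dots,c_j\})=V_j$. Since $\ell(v)>j$, we have $d(c_j,v)\ge r$, and (1) gives $d(c_j,u)\ge r-\delta$. Therefore $u\in X_r$. □

**Theorem 2.3.** *SMALLEST-CELL-LAST runs in deterministic polynomial time and returns a multicut of cost at most $6\sqrt{nH\cdot\mathsf{opt}}$. In particular, it approximates MCP within*

$$6\sqrt{\frac{n(1+\ln q)}{\mathsf{opt}}}=O\left(\sqrt{\frac{n\log n}{\mathsf{opt}}}\right).$$

*Proof.* Fix $p\in\mathcal P$. By (3), at most $z/\delta=2mz$ edges of $p$ are longer than $\delta$. By Lemma 2.2, every other edge of $p\cap Sol$ touches $X_r$, and $p$ has at most two edges at any vertex. Lemma 2.1, the choice of $m$, and (4) now give

$$\mathsf{cp}_{Sol}(p)\le 2mz+\frac{2nH}{m}\le4\sqrt{nHz}+2z\le6\sqrt{nHz}\le 6\sqrt{nH\cdot\mathsf{opt}}.$$

The running time is polynomial because (LP) has polynomial size and, by (4), $m\le\lceil\sqrt{nH}\,\rceil$. □

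## 3 A lower bound for *PAFP*

The idea is to let a single inconsistent choice create many forbidden pairs, so that the formula we start from needs no gap.

**Reduction.** Let $\phi=C_1\wedge\dots\wedge C_h$ be a formula with three literals in each clause, and let $M$ be a positive integer. Create vertices $s=w_0,w_1,\dots,w_h=t$. For each literal of $C_j$, join $w_{j-1}$ to $w_j$ by a path with $M$ new interior vertices, all marked with that literal. Two vertices form a forbidden pair when their marks are complementary literals. The graph has

$$n=3hM+h+1\le5hM$$

vertices. For the directed version, orient each of these paths from $w_{j-1}$ to $w_j$. The resulting graph is acyclic.

**Theorem 3.1.** *Fix $0<\varepsilon\le1$. If $\mathrm P\ne\mathrm{NP}$, no polynomial-time algorithm approximates PAFP within $n^{2-\varepsilon}$, either on undirected graphs or on directed acyclic graphs.*

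*Proof.* In both versions, an $s$-$t$ path amounts to a choice of one literal from each clause. If $\phi$ is satisfiable, choose literals that are true under a satisfying assignment. The resulting path contains no forbidden pair, so $\mathsf{opt}=1$.

If $\phi$ is unsatisfiable, every choice includes two complementary literals, since otherwise all the chosen literals could be made true. Each of the two marks $M$ vertices of the path, so every $s$-$t$ path costs at least $M^2$.

Take $a=\lceil2/\varepsilon\rceil$ and $M=(5h)^a$. The reduction then takes polynomial time, and $n\le M^{1+1/a}$. Since $(2-\varepsilon)/a<\varepsilon$,

$$n^{2-\varepsilon}\le M^{2-\varepsilon+(2-\varepsilon)/a}<M^2.$$

An $n^{2-\varepsilon}$ approximation would therefore return a path of cost below $M^2$ exactly when $\phi$ is satisfiable, and would decide *3-SAT*. □

## 4 Discussion and open problems

Every path has *PAFP* cost between 1 and $n^2$, so the exponent 2 in Theorem 3.1 cannot be increased.

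For *MCP*, our proof leaves the polynomial part of the ratio unchanged. Like the proof in [8], it charges each path for the whole exceptional vertex set, although a path may visit only a small part of it. Can the order and the radius be chosen with the paths of $\mathcal P$ in view, so as to do better on natural classes of instances? We also do not address the question, raised in [8], of whether a polylogarithmic ratio is possible in general graphs.
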